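# Outlier Detection in a Union of Subspaces: A Random Dual Point Approach with Guarantees at the Conjectured Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering discards a data point as an outlier when its cheapest $\ell_1$ representation by the other points is too expensive. Soltanolkotabi and Candès (2012) proposed a threshold for this test. They proved their guarantee only for a threshold smaller by a factor $\sqrt e$, and conjectured that this factor can be removed. We prove the conjecture for every number of points and every arrangement of the inliers. We also improve the exponent of the failure probability from $n/\log N$ to $n$, for $N$ points in $\mathbb R^n$. When $N/n$ is large, we justify a threshold above the conjectured one, with the optimal leading constant. The proof follows the active sets of dual certificates instead of estimating volumes. Its main step is a sharp Gaussian width analogue of Vaaler's cube slicing theorem.

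## 1 Introduction

Data from several classes often lie in a union of low-dimensional subspaces. Sparse subspace clustering [7] finds these subspaces by writing each point as a combination of the others with minimum $\ell_1$ norm. The same program exposes outliers. A point of a well-sampled $d$-dimensional subspace costs about $\sqrt d$, whereas a random direction in $\mathbb R^n$ costs about $\sqrt n$.

This paper concerns where to draw the line between the two. For $N$ points and $\gamma=(N-1)/n$, Soltanolkotabi and Candès [12] proposed the threshold $\lambda(\gamma)\sqrt n$, where

$$
\lambda(\gamma)=\sqrt{\frac{2}{\pi\gamma}}\quad(1\le\gamma\le e),\qquad
\lambda(\gamma)=\sqrt{\frac{2}{\pi e\log\gamma}}\quad(\gamma\ge e).
\tag{1}
$$

Their Theorem 2.9 covers only thresholds below $\lambda(\gamma)\sqrt{n/e}$. Directly after it, they conjecture that the factor $\sqrt e$ is unnecessary. In their sufficient condition, this factor divides the admissible subspace dimension by $e$.

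**Challenges.** The outlier test resembles the method that Thaker, Giampouras and Vidal [14] use to reverse engineer adversarial attacks. They decide which subspace contains a signal by comparing minimum representation norms. A covering radius bounds the norm for the correct subspace from above, and a point of the polar set bounds the competing norm from below. For outliers, the lower bound raises three difficulties.

1. The inliers are arbitrary. They may be clustered or badly conditioned, so formulas for random dictionaries do not apply.
2. No constant can be lost, since (1) is asymptotically exact for an orthonormal basis. For that dictionary, passing to the volume of the polar set already loses $\sqrt e$.
3. The minimum $\ell_1$ norm can have an arbitrarily large Lipschitz constant, so its mean does not directly control its lower tail.

**Paper contributions.** We address these difficulties by correlating the dual point with the outlier and tracking the constraints that are active at it.

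First, we show that the expected minimum $\ell_1$ norm of a standard Gaussian vector is at least $\sqrt{2/\pi}\sum_k\sigma_k^{-1}$, for every dictionary with singular values $\sigma_k$. The proof turns an active set homotopy, similar to one that [14] uses for computation, into a heat inequality. This handles $\gamma<e$.

Second, we construct a dual point by a random walk on the faces of the polar set. This handles $\gamma\ge e$. As $\gamma\to\infty$, it gives the optimal threshold $(1-o(1))\sqrt{n/(2\log\gamma)}$.

Third, we convert both bounds into a failure probability $e^{-t^2n/20}$ per outlier, where $t$ is the relative slack in the threshold. This proves the conjecture.

Finally, suppose that each $d$-dimensional subspace contains $\rho d+1$ random points, with $\rho$ large and $\log\rho=o(d)$. We show that the test tolerates about $n\rho^{(1-\varepsilon)n/d}$ outliers. The exponent stated in [12] is about $n/(371d)$.

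## 2 Related Work

**Geometric conditions for subspace recovery.** Polar sets, dual points and covering radii underlie the recovery conditions of [12, 18] and their block-sparse extension in [14]. Those conditions control all relevant dual points. We need only one suitable random point of the polar set.

**Outlier detection.** The analysis in [12] combines Urysohn's inequality with a volume bound of Ball and Pajor [2]. Later guarantees concern other tests, based on pairwise correlations [8] or on random walks over a representation graph [17]. The correlation test also tolerates exponentially many outliers, under a condition of the form $d\lesssim n/\log N$. We know of no earlier proof of the conjecture in [12].

**Sections of the cube.** Vaaler [16] proved that every $n$-dimensional central section of $[-1,1]^m$ has volume at least $2^n$. Ball and Prodromou [3] proved a second-moment analogue. Theorem 5.1 is an analogue for Gaussian width, which to our knowledge is new. It uses the fact that a face of codimension $j$ lies at distance at least $\sqrt j$ from the origin. The same fact drives Karasev's derivation [9] of Vaaler's theorem from an argument of Rogers [11].

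**Probabilistic tools.** The link between the divergence of a polyhedral projection and its active set is familiar from the degrees of freedom of the Lasso [15]. Our walk is the continuous version of the edge walk of Lovett and Meka [10]. Eldan and Singh [6] study random linear objectives over related bodies. Proposition 4.1 adapts the transportation argument for lower tails of convex functions [5, 13].

## 3 Union-of-subspaces model with outliers

### 3.1 The $\ell_1$ test

The data are $N$ unit vectors $x_1,\dots,x_N\in\mathbb R^n$. The inliers lie in a union of subspaces and are otherwise arbitrary. The remaining $N_0$ points are outliers. They are uniform on the unit sphere, independent of each other and of the inliers.

For a matrix $X$, define

$$
\|z\|_X=\min\{\|c\|_1: Xc=z\},
$$

with value $+\infty$ if there is no solution. Let $X_{-i}$ contain all data points except $x_i$. The *test with threshold $T$* rejects $x_i$ when $\|x_i\|_{X_{-i}}>T$.

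We assume $\gamma=(N-1)/n\ge1$, since otherwise every outlier has infinite cost almost surely. Throughout, $|\cdot|$ is the Euclidean norm, $Z$ is a standard normal variable, and $h_C(z)=\max_{w\in C}\langle w,z\rangle$.

### 3.2 The conjectured guarantee

For an inlier $x_i$, take the symmetric convex hull of the other inliers of its subspace. Let $r_i$ be the inradius of this hull within the subspace. Equivalently, $r_i$ is the cosine of the covering radius of those points and their negatives. Since $r_ix_i$ belongs to the hull,

$$
\|x_i\|_{X_{-i}}\le 1/r_i. \tag{2}
$$

Thus no inlier is rejected if $\max_i 1/r_i<T$.

The conjecture concerns the threshold $T=(1-t)\lambda(\gamma)\sqrt n$. It asserts that all outliers are still rejected with probability at least $1-N_0\exp(-Ct^2n/\log N)$, for an absolute constant $C>0$.

## 4 Certifying outliers with random dual points

### 4.1 Dual certificate approach

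Let $X\in\mathbb R^{n\times m}$ have rank $n$. Its polar set is

$$
K^\circ=\{w:\|X^\top w\|_\infty\le1\},
$$

and linear programming duality gives $\|z\|_X=h_{K^\circ}(z)$. We call any element of $K^\circ$ a dual point, whether or not it is extreme. Two moments of a random dual point suffice to control the lower tail of the cost.

**Proposition 4.1.** *Let $C\subset\mathbb R^n$ be compact, convex and symmetric. Suppose that $w\in C$ and $g\sim N(0,I_n)$ are jointly distributed, with $\mathbb E\langle w,g\rangle\ge a$ and $\mathbb E|w|^2\le\kappa^2$. Then, for every $s\ge0$,*

$$
\mathbb E\,e^{-s h_C(g)}\le e^{-sa+s^2\kappa^2/2}.
$$

### 4.2 Active set homotopy

The map $X^\top$ identifies $K^\circ$ with the cube section $S=E\cap[-1,1]^m$, where $E$ is the row space of $X$. For $x\in E$ and $y\ge0$, put

$$
q(x,y)=\tfrac12\operatorname{dist}^2(x,yS).
$$

Projection onto $yS$ is the dual of a Lasso problem with penalty $y$, so varying $y$ traces a homotopy path. The next lemma compares curvature along this path with curvature in the signal.

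**Lemma 4.2.** *The function $q$ has a Lipschitz gradient on $E\times(0,\infty)$. For each $y>0$ and almost every $x\in E$, it is quadratic near $(x,y)$ and satisfies*

$$
\Delta_x q\le\partial_y^2q,
$$

*where $\Delta_x$ is the Laplacian on $E$.*

The number of active constraints lies between the two sides of this inequality.

## 5 Theoretical analysis of the $\ell_1$ test

We state two bounds on the mean cost and then derive the detection guarantees. All proofs are in Appendix A.

**Theorem 5.1.** *Let $E\subset\mathbb R^m$ be an $n$-dimensional subspace and $S=E\cap[-1,1]^m$. Let $\xi$ be a centered Gaussian vector in $E$ with covariance eigenvalues $b_1^2,\dots,b_n^2$, where $b_k\ge0$. Then*

$$
\mathbb E\operatorname{dist}^2(\xi,yS)\le\sum_{k=1}^n\mathbb E\,(b_k|Z|-y)_+^2\qquad(y\ge0), \tag{3}
$$

*and*

$$
\mathbb E\,h_S(\xi)\ge\sqrt{2/\pi}\,\sum_{k=1}^n b_k. \tag{4}
$$

*In particular, if $X\in\mathbb R^{n\times m}$ has singular values $\sigma_1,\dots,\sigma_n>0$ and $g\sim N(0,I_n)$, then*

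$$
\mathbb E\|g\|_X\ge\sqrt{2/\pi}\,\sum_{k=1}^n\sigma_k^{-1}.
$$

Equality holds in (3) and (4) when $E$ is a coordinate subspace and the coordinates of $\xi$ are independent. Taking all $b_k=1$ shows that coordinate sections of the cube have the smallest mean width.

Theorem 5.1 uses only the spectrum of the dictionary. For larger $\gamma$ we also use the length of each column. Define $\mu(\gamma)=\lambda(\gamma)$ for $1\le\gamma<e$, and

$$
\mu(\gamma)=\left(\int_0^\infty\frac{(1-e^{-v})^2}{2(\log\gamma+v)^2}\,dv\right)^{1/2}\qquad(\gamma\ge e). \tag{5}
$$

**Theorem 5.2.** *Let $X$ have rank $n$ and $m=\gamma n$ unit columns, with $\gamma\ge e$. There are jointly distributed $w\in K^\circ$ and $g\sim N(0,I_n)$ with*

$$
\mathbb E\langle w,g\rangle\ge\mu(\gamma)n,\qquad \mathbb E|w|^2\le\frac{n}{2\log\gamma}.
$$

*Moreover,*

$$
\mu(\gamma)^2\ge\max\left\{\frac{0.235}{\log\gamma},\ \frac1{2\log\gamma+3}\right\}>\lambda(\gamma)^2. \tag{6}
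$$

Together, these theorems give our main result.

**Theorem 5.3.** *Let $X\in\mathbb R^{n\times m}$ have unit columns, with $\gamma=m/n\ge1$. If $\theta$ is uniform on the unit sphere and $0<t<1$, then*

$$
\mathbb P\left(\|\theta\|_X\le(1-t)\mu(\gamma)\sqrt n\right)\le e^{-t^2n/20}. \tag{7}
$$

*Consequently, in the model of Section 3, the test with any threshold $T\le(1-t)\mu(\gamma)\sqrt n$ rejects all outliers with probability at least $1-N_0e^{-t^2n/20}$. It retains all inliers whenever $\max_i1/r_i\le T$.*

**Remark 5.4.** Since $\mu\ge\lambda$, the choice $T=(1-t)\lambda(\gamma)\sqrt n$ proves the conjecture. It removes $\sqrt e$ from the deterministic condition (2.6) of [12]. Their semi-random condition (2.7) follows from (2.6) by inserting a bound on $r_i$ that does not involve the threshold, so the factor disappears there too.

The table compares the thresholds, divided by $(1-t)\sqrt n$.

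| $\gamma$ | Proved in [12] | Conjectured in [12] | Theorem 5.3 |
|---|---|---|---|
| $1$ | 0.484 | 0.798 | 0.798 |
| $2$ | 0.342 | 0.564 | 0.564 |
| $10$ | 0.193 | 0.319 | at least 0.362 |
| $100$ | 0.137 | 0.226 | at least 0.286 |
| $\to\infty$ | $0.294/\sqrt{\log\gamma}$ | $0.484/\sqrt{\log\gamma}$ | $0.707/\sqrt{\log\gamma}$ |

The first and last rows cannot be improved.

**Proposition 5.5.** *For $X=I_n$, the ratio $\|\theta\|_X/\sqrt n$ tends to $\mu(1)$ in probability. If $X$ consists of $I_n$ and $\lfloor\gamma n\rfloor-n$ independent uniform unit vectors, independent of $\theta$, then*

$$
\limsup_{n\to\infty}\frac{\mathbb E\|\theta\|_X}{\sqrt n}\le\frac{1+o(1)}{\sqrt{2\log\gamma}}\qquad\text{as }\gamma\to\infty.
$$

By Markov's inequality, the threshold $(1+\varepsilon)\mu(\gamma)\sqrt n$ therefore misses a given outlier with probability bounded away from zero, once $\gamma$ and then $n$ are large.

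For random inliers, a standard covering argument gives the same leading constant in (2).

**Corollary 5.6.** *For each $\eta\in(0,1)$ there is $\rho_0$ with the following property. Suppose that each subspace has dimension $d$ and contains $\rho d+1$ independent uniform unit vectors, where $\rho\ge\rho_0$. If $\gamma\ge e$, $0<t<1$ and*

$$
1+\frac{d}{2(1-\eta)\log\rho}\le\frac{(1-t)^2n}{2\log\gamma+3}, \tag{8}
$$

*then the test with $T=(1-t)\mu(\gamma)\sqrt n$ rejects exactly the outliers with probability at least*

$$
1-N_0e^{-t^2n/20}-(N-N_0)e^{-d\rho^{\eta/4}}.
$$

Fix $\varepsilon\in(0,1)$ and let $\rho\to\infty$ with $\log\rho=o(d)$. For small fixed $t$ and $\eta$, condition (8) then holds whenever $N\le n\rho^{(1-\varepsilon)n/d}$. For comparison, Theorem 1.3 of [12] requires $N<e^{c\sqrt n}/n$ and $N<n\rho^{c_2n/d}$, where $c_2=1/(16\pi e^2)$ for large $\rho$.

## 6 Conclusion

We proved that the $\ell_1$ outlier test works at the threshold conjectured by Soltanolkotabi and Candès, for arbitrary inliers and with an exponentially small failure probability per outlier. The threshold we obtain is optimal at $\gamma=1$ and asymptotically optimal as $\gamma\to\infty$. We have not determined the best constant at intermediate densities, and we do not claim that (8) is necessary.

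## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
2. K. Ball and A. Pajor. Convex bodies with few faces. *Proc. AMS*, 1990.
3. K. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. LMS*, 2009.
4. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
5. S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
6. R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 2018.
7. E. Elhamifar and R. Vidal. Sparse subspace clustering. *CVPR*, 2009.
8. R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.
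9. R. Karasev. Rogers's proof of Vaaler's theorem. Preprint, 2025.
10. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
11. C. A. Rogers. The packing of equal spheres. *Proc. LMS*, 1958.
12. M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.* 40(4):2195–2238, 2012.
13. M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
14. D. Thaker, P. Giampouras and R. Vidal. Reverse engineering $\ell_p$ attacks: A block-sparse optimization approach with recovery guarantees. arXiv:2203.04886.
15. R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 2012.
16. J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
17. C. You, D. P. Robinson and R. Vidal. Provable self-representation based outlier detection in a union of subspaces. *CVPR*, 2017.
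18. C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. *ICML*, 2015.

## Appendix A: Theoretical Results

Besides standard stochastic calculus, we use three published results.

- **Talagrand's inequality [13].** Suppose $\nu$ has relative entropy $H$ with respect to $N(0,I_n)$. Then there is a coupling of $g\sim N(0,I_n)$ and $g'\sim\nu$ with $\mathbb E|g-g'|^2\le2H$.
- **Anderson's inequality [1].** Suppose $\xi,\tilde\xi$ are centered Gaussian vectors with $\operatorname{Cov}\tilde\xi\preceq\operatorname{Cov}\xi$. Then $\mathbb P(\xi\in C)\le\mathbb P(\tilde\xi\in C)$ for every closed symmetric convex set $C$.
- **The $\varepsilon$-net theorem [4].** Consider a class of VC dimension $D$ and $M\ge\max\{D,8/p\}$ independent samples. The probability that some set of measure greater than $p$ contains no sample is at most $2(2eM/D)^D2^{-pM/2}$. We apply this only to halfspaces.

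### A.1 Proof of Proposition 4.1

Let $\Lambda=\mathbb E e^{-sh_C(g)}$, and let $\nu$ have density $e^{-sh_C}/\Lambda$ with respect to $N(0,I_n)$. Its relative entropy $H$ satisfies

$$
-\log\Lambda=s\,\mathbb E_\nu h_C+H.
$$

Take $g'\sim\nu$ from Talagrand's inequality, drawn conditionally independently of $w$ given $g$. Since $w\in C$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\,h_C(g')\ge\mathbb E\langle w,g'\rangle\ge a-\kappa\sqrt{2H}.
$$

Hence $-\log\Lambda\ge sa-s\kappa\sqrt{2H}+H\ge sa-s^2\kappa^2/2$. ∎

### A.2 Proof of Lemma 4.2

Let $F$ be a nonempty face of $S$, possibly $S$ itself. Write $N_F\subset E$ for its normal cone and $a_F$ for the point of minimum norm in its affine hull. Let $P_F$ be the orthogonal projection of $E$ onto the directions perpendicular to $F$. Then $P_Fv=a_F$ for all $v\in F$.

The finitely many cells

$$
C_F=\{(x,y):y>0,\ x/y\in F+N_F\}
$$

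cover $E\times(0,\infty)$. On $C_F$, the projection $\Pi_{yS}x$ lies in $yF$, and the residual $r=x-\Pi_{yS}x$ lies in $N_F$. Therefore

$$
r=P_Fx-ya_F,\qquad q(x,y)=\tfrac12|P_Fx-ya_F|^2. \tag{9}
$$

The gradient of this quadratic is $(r,-\langle a_F,r\rangle)$. Since $r\in N_F$, it equals $(r,-h_S(r))$. This expression does not depend on the cell, and $r=x-y\Pi_S(x/y)$ is continuous. So $q$ has a continuous, piecewise linear gradient, which is therefore Lipschitz.

For fixed $y$, the point $(x,y)$ is interior to a cell unless $x/y$ lies on the boundary of one of the polyhedra $F+N_F$. These boundaries have measure zero. In the interior of $C_F$, (9) gives

$$
\Delta_xq=n-\dim F,\qquad \partial_y^2q=|a_F|^2.
$$

Let $A$ be the set of cube constraints active on all of $F$, with signs $s_i$. The affine hull of $F$ is $\{v\in E:v_i=s_i\text{ for }i\in A\}$. Thus $n-\dim F\le|A|$. The point $a_F$ has at least $|A|$ coordinates equal to $\pm1$, so $|A|\le|a_F|^2$. ∎

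### A.3 Proof of Theorem 5.1

We prove (3) by induction on $n$. The case $n=0$ is trivial.

Let $b=\min_kb_k$. In distribution, $\xi=\xi'+bg$, where $g$ is standard Gaussian on $E$ and $\xi'$ is an independent centered Gaussian vector with covariance eigenvalues $b_k^2-b^2$. In particular, $\xi'$ is supported on an $(n-1)$-dimensional subspace $E'\subset E$.

For $0\le\tau\le b^2$ and $y\ge0$, put $\beta_k(\tau)=(b_k^2-b^2+\tau)^{1/2}$ and

$$
u(\tau,y)=\mathbb E\,q(\xi'+\sqrt\tau g,y),\qquad
v(\tau,y)=\tfrac12\sum_k\mathbb E\,(\beta_k(\tau)|Z|-y)_+^2.
$$

Both functions are continuous. We must show that $u(b^2,y)\le v(b^2,y)$.

*Boundary values.* At $\tau=0$, the induction hypothesis for the cube section $S\cap E'$ gives

$$
u(0,y)\le\tfrac12\mathbb E\operatorname{dist}^2\bigl(\xi',y(S\cap E')\bigr)\le v(0,y).
$$

This proves (3) if $b=0$, so assume $b>0$. At $y=0$, both functions equal $\frac12\sum_k\beta_k(\tau)^2$. Since $S$ contains the unit ball of $E$, we have $q(x,y)\le\frac12(|x|-y)_+^2$. Hence both functions tend to zero as $y\to\infty$, uniformly in $\tau$.

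*Heat inequality.* Let $\tau,y>0$. The vector $\xi'+\sqrt\tau g$ has a density on $E$. By Lemma 4.2, we may use Gaussian integration by parts for the derivative in $\tau$ and dominated convergence for the derivatives in $y$. This gives

$$
\partial_\tau u=\tfrac12\mathbb E\,\Delta_xq\le\tfrac12\mathbb E\,\partial_y^2q=\tfrac12\partial_y^2u.
$$

The same computation in one dimension gives

$$
\partial_\tau v=\tfrac12\sum_k\mathbb P(\beta_k(\tau)|Z|>y)=\tfrac12\partial_y^2v.
$$

*Comparison.* Suppose that $u-v-\varepsilon\tau$ is positive somewhere, for some $\varepsilon>0$. By the boundary values, it attains its maximum at a point with $0<\tau\le b^2$ and $0<y<\infty$. At that point,

$$
\partial_\tau(u-v)\ge\varepsilon,\qquad \partial_y^2(u-v)\le0.
$$

This contradicts $\partial_\tau(u-v)\le\frac12\partial_y^2(u-v)$. Hence $u\le v$, which proves (3).

*Gaussian width.* We have

$$
\operatorname{dist}^2(\xi,yS)\ge|\xi|^2-2yh_S(\xi),\qquad (b_k|Z|-y)_+^2\le(b_k|Z|-y)^2.
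$$

Insert both bounds in (3), cancel $\mathbb E|\xi|^2=\sum_kb_k^2$, and divide by $2y$. This gives

$$
\mathbb E\,h_S(\xi)\ge\sqrt{2/\pi}\,\sum_kb_k-ny/2.
$$

Letting $y\downarrow0$ proves (4).

Finally, let $E$ be the row space of $X$ and put $X^+=X^\top(XX^\top)^{-1}$. Since $\langle w,g\rangle=\langle X^\top w,X^+g\rangle$, duality gives

$$
\|g\|_X=h_S(X^+g). \tag{10}
$$

The covariance eigenvalues of $X^+g$ on $E$ are $\sigma_k^{-2}$, so (4) gives the last claim. ∎

### A.4 Proof of Theorem 5.2

Write $x_1,\dots,x_m$ for the columns of $X$. Put $L=\log\gamma\ge1$ and $\tau_*=1/(2L)$.

*The walk.* Let $W$ be a standard Brownian motion in $\mathbb R^n$. Starting from $w_0=0$, define

$$
dw_\tau=P_\tau\,dW_\tau,\qquad A_\tau=\{i:|\langle x_i,w_\tau\rangle|=1\},
$$

where $P_\tau$ is the orthogonal projection onto $\{x_i:i\in A_\tau\}^\perp$. The projection is held constant until a new constraint becomes active. Each such event lowers its rank, so the construction involves at most $n$ changes. Active constraints keep their values, and hence $w_\tau\in K^\circ$ at all times.

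*The active set.* Each $\langle x_i,w_\tau\rangle$ is a continuous martingale with quadratic variation at most $\tau$. By the Dambis–Dubins–Schwarz theorem, it is a Brownian motion run on a clock that never exceeds $\tau$. The reflection principle gives

$$
\mathbb P(i\in A_\tau)\le4\,\mathbb P(Z\ge\tau^{-1/2}).
$$

The function

$$
e^{x^2/2}\,\mathbb P(Z\ge x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xz-z^2/2}\,dz
$$

is decreasing, and $4e\,\mathbb P(Z\ge\sqrt2)=0.855\ldots<1$. Thus $\mathbb P(i\in A_\tau)\le e^{-1/(2\tau)}$ for $0<\tau\le\frac12$. It follows that, for $0<\tau\le\tau_*$,

$$
\mathbb E\operatorname{tr}P_\tau\ge n-\mathbb E|A_\tau|\ge nf(\tau),\qquad f(\tau):=1-\gamma e^{-1/(2\tau)}\ge0.
$$

*The coupling.* The substitution $1/(2\tau)=L+v$ shows that $\int_0^{\tau_*}f^2\,d\tau=\mu^2$, where $\mu=\mu(\gamma)$ is defined in (5). Hence

$$
g=\mu^{-1}\int_0^{\tau_*}f(\tau)\,dW_\tau
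$$

is standard Gaussian. For $w=w_{\tau_*}$, Itô's isometry gives

$$
\mathbb E\langle w,g\rangle=\mu^{-1}\int_0^{\tau_*}f(\tau)\,\mathbb E\operatorname{tr}P_\tau\,d\tau\ge\mu n,
\qquad
\mathbb E|w|^2=\int_0^{\tau_*}\mathbb E\operatorname{tr}P_\tau\,d\tau\le\frac n{2L}.
$$

*The constant.* Let $V\ge0$ have distribution function $(1-e^{-v})^2$. Its density is $2e^{-v}-2e^{-2v}$ and its mean is $3/2$. Integration by parts in (5) gives

$$
\mu^2=\mathbb E\frac1{2(L+V)}.
$$

By Jensen's inequality, $\mu^2\ge1/(2L+3)$. Since $L+V\le L(1+V)$, we also have

$$
L\mu^2\ge\int_0^\infty\frac{e^{-v}-e^{-2v}}{1+v}\,dv=eE_1(1)-e^2E_1(2),
$$

where $E_1(x)=\int_x^\infty e^{-z}z^{-1}dz$. The standard values $E_1(1)=0.2193839\ldots$ and $E_1(2)=0.0489005\ldots$ give

$$
L\mu^2>0.59634-0.36133>0.235.
$$

On the other hand, $L\lambda(\gamma)^2=2/(\pi e)<0.2343$. This proves (6). ∎

### A.5 Proof of Theorem 5.3

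If $X$ has rank less than $n$, then $\|\theta\|_X=\infty$ almost surely. So assume rank $n$, and write $\mu=\mu(\gamma)$. We first show that, for all $s\ge0$,

$$
\mathbb E\,e^{-s\|g\|_X}\le e^{-s\mu n+s^2\kappa^2/2},\qquad\text{where }\kappa^2=10\mu^2n. \tag{11}
$$

*Case $\gamma\ge e$.* By (6), $n/(2\log\gamma)\le10\mu^2n$. Thus (11) follows from Theorem 5.2 and Proposition 4.1.

*Case $1\le\gamma<e$.* Let $v_1,\dots,v_n$ be right singular vectors of $X$ for $\sigma_1,\dots,\sigma_n$. Set

$$
b_k=\min\left\{\frac1{\sigma_k},\frac3{2\sqrt\gamma}\right\},\qquad
\tilde\xi=\sum_kb_kg_kv_k.
$$

The inequality $x^{-1/2}\ge(3-x)/2$, applied to $x=\sigma_k^2/\gamma$, shows that

$$
b_k\ge\frac{3-\sigma_k^2/\gamma}{2\sqrt\gamma}.
$$

The columns of $X$ are unit vectors, so $\sum_k\sigma_k^2=\gamma n$. Hence $\sum_kb_k\ge n/\sqrt\gamma$, and Theorem 5.1 gives $\mathbb E\,h_S(\tilde\xi)\ge\mu n$.

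We can write $h_S(\tilde\xi)=h_C(g)$, where

$$
C=\{(b_k\langle v_k,z\rangle)_{k\le n}:z\in S\}.
$$

Every $z\in S$ has $|z|^2\le m$. So every $w\in C$ satisfies

$$
|w|^2\le\frac{9n}4\le\frac{20n}{\pi e}\le10\mu^2n.
$$

Apply Proposition 4.1 with $w$ a measurable maximizer of $\langle w,g\rangle$ over $C$. It bounds $\mathbb E e^{-sh_S(\tilde\xi)}$ by the right side of (11).

The covariance of $\tilde\xi$ is dominated by that of $X^+g$, and the sublevel sets of $h_S$ are symmetric and convex. By Anderson's inequality, $h_S(X^+g)$ stochastically dominates $h_S(\tilde\xi)$. Together with (10), this proves (11).

*Passing to the sphere.* Write $g=|g|\theta$, with independent factors. Since $\mathbb E|g|\le\sqrt n$, Jensen's inequality conditional on $\theta$ gives

$$
\mathbb E\,e^{-s\sqrt n\|\theta\|_X}\le\mathbb E\,e^{-s\|g\|_X}.
$$

Markov's inequality and (11) now yield

$$
\mathbb P\left(\|\theta\|_X\le(1-t)\mu\sqrt n\right)\le\exp(-st\mu n+5s^2\mu^2n).
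$$

The choice $s=t/(10\mu)$ proves (7).

*Detection.* Each outlier $x_i$ is uniform and independent of $X_{-i}$. Apply (7) conditionally on $X_{-i}$, and take a union bound over the outliers. The claim about inliers is (2). ∎

### A.6 Proof of Proposition 5.5

For $X=I_n$, apply the law of large numbers to $\|\theta\|_1=\|g\|_1/|g|$.

For the second claim, take $\gamma$ large and put $j=\lceil\log\gamma\rceil$ and $s=\lfloor(\gamma-1)/j\rfloor$. Form $jn$ disjoint groups of $s$ random columns. From each group, select the column with the largest absolute inner product with $\theta$, and choose its sign to make that product positive.

Given $\theta$, the selected unit vectors are independent. By rotational symmetry, each has mean $\alpha\theta$, where $\alpha$ is the expected largest absolute inner product in a group. Their average $\bar x$ therefore satisfies

$$
\|\bar x\|_X\le1,\qquad \mathbb E|\bar x-\alpha\theta|^2\le\frac1{jn}.
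$$

Because $X$ contains $I_n$, we have $\|z\|_X\le\sqrt n\,|z|$ for all $z$. The triangle inequality gives

$$
\alpha\,\mathbb E\|\theta\|_X\le1+j^{-1/2}.
$$

As $n\to\infty$, the inner products in a group, multiplied by $\sqrt n$, converge in distribution to independent standard normals $Z_1,\dots,Z_s$. By Fatou's lemma,

$$
\liminf_{n\to\infty}\sqrt n\,\alpha\ge\mathbb E\max_{i\le s}|Z_i|.
$$

As $\gamma\to\infty$, the right side is $(1+o(1))\sqrt{2\log s}$. Also $j\to\infty$ and $\log s\sim\log\gamma$, which proves the claim. ∎

### A.7 Proof of Corollary 5.6

Fix an inlier $x_i$, and put

$$
a^2=2(1-\eta)\log\rho,\qquad s=\frac{a}{\sqrt{d+a^2}}.
$$

We show that $r_i\ge s$ with probability at least $1-e^{-d\rho^{\eta/4}}$. If $d=1$, then $r_i=1$, so assume $d\ge2$.

On the unit sphere of the subspace, a cap $\{x:\langle x,z\rangle\ge s\}$ with $|z|=1$ has measure

$$
\mathbb P\left(Z\ge a\sqrt{\chi^2_{d-1}/d}\right)\ge\tfrac12\mathbb P(Z\ge a).
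$$

Here $\chi^2_{d-1}$ is independent of $Z$, and we used that its median is at most $d$. The right side is of order $\rho^{\eta-1}/\sqrt{\log\rho}$, so it exceeds $p=\rho^{\eta/2-1}$ for large $\rho$.

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the $\varepsilon$-net theorem, the other $\rho d$ inliers of the subspace miss some such cap with probability at most

$$
2(2e\rho)^{2d}\,2^{-d\rho^{\eta/2}/2}\le e^{-d\rho^{\eta/4}},
$$

provided $\rho\ge\rho_0(\eta)$. If they meet every cap, the support function of their convex hull is at least $s$ in every unit direction of the subspace. Hence $r_i\ge s$.

The left side of (8) equals $s^{-2}$, and by (6) its right side is at most $T^2$. Thus $1/r_i\le T$. A union bound over the inliers and Theorem 5.3 complete the proof. ∎
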